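# Energy-Harvesting Distributed Machine Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a smooth, strongly convex model can be trained by devices that harvest their energy and can store only enough for one gradient computation. We give a training framework that improves the convergence theorem of Güler and Yener. It needs no bound on the gradients and no knowledge of the arrival times, and its noise term is optimal. For $N$ equally weighted users, condition number $\kappa$, and arrivals at most $\tau$ slots apart, it reduces the optimization term from $\tau\sqrt\kappa$, the best earlier guarantee known to us, to $\sqrt\kappa+\tau+\tau\sqrt{\kappa/N}$. For $\kappa\ge N+1$ and small target error, we prove that the resulting training time is optimal up to a constant factor, even among randomized algorithms with unlimited batteries.

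## I. Introduction

Ambient energy can power machine learning in large networks, but a device that has spent its energy must stay silent until it recharges. How much this silence slows down training is a basic question for sustainable learning.

Güler and Yener [1] formalized this setting. A server minimizes a weighted sum $\sum_i p_iF_i$ of $N$ local losses, each $L$-smooth and $\mu$-strongly convex. User $i$ has a unit battery and receives energy at least once every $\tau_i$ slots. Let $\kappa=L/\mu$. With a tuned step size, their main theorem gives error $\epsilon$ after

$$\tilde O\Big(\kappa+\frac{\kappa G^2}{\mu\epsilon}\Big(1+\sum_ip_i^2(\tau_i-1)\Big)\Big)\tag{1}$$

slots, where $G^2$ bounds the second moments of the stochastic gradients. Later work on energy harvesting treats decentralized networks, gradient memory, and wireless aggregation [2]–[4]. General participation patterns are analyzed, without acceleration, in [5]–[7].

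The fastest related methods form two groups. Those in the first group hold the model fixed until every user has reported. Let $\sigma_i^2$ be the gradient variance of user $i$, and put

$$\tau=\max_i\tau_i,\qquad p_{\max}=\max_ip_i,\qquad V=\sum_ip_i^2\sigma_i^2\tau_i .$$

For equal weights and variances, accelerated Malenia SGD [8], [9, Eq. (7)] takes time

$$\tilde O\big(\tau\sqrt\kappa+V/(\mu\epsilon)\big).\tag{2}$$

This is the best guarantee we know of that applies to unit batteries with deterministic arrivals. It is optimal in the model of [9], where a gradient is returned $\tau_i$ time units after it is requested and only the global loss is assumed smooth. A charged harvesting device, however, answers at once and waits afterwards.

The second group consists of accelerated variance-reduced methods [10]–[12]. Sampling $N/\tau$ users per slot, they reach the smaller term $\sqrt\kappa+\tau+\tau\sqrt{\kappa/N}$ [10], [11]. Their samples must be independent across slots, which a recharging user cannot provide. Variance reduction without replacement has been studied for least squares [13] and for general losses [14], [15], but the general guarantees remain above the accelerated rate [16, Sec. 3.6].

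We show that the rate of independent sampling is attainable with unit batteries. Our framework reaches error $\epsilon$ within

$$O\Big(\mathcal T\log\frac{2\kappa\Delta}{\epsilon}+\frac{V}{\mu\epsilon}\Big)\text{ slots},\qquad \mathcal T\triangleq\sqrt\kappa+\tau\sqrt{1+p_{\max}\kappa},\tag{3}$$

where $\Delta\geq\epsilon$ is the initial error. Compared with (1), the $1/\epsilon$ term is smaller by at least a factor $\kappa$, and it vanishes for exact gradients. Compared with (2), the first term is smaller by a factor of order $\min\{\tau,\sqrt N,\sqrt\kappa\}$. Section V gives a matching lower bound.

Several ingredients are borrowed. Randomizing the participation time comes from [1], stored gradient estimates from [17], accelerated dual averaging from [18], and user-specific query points from [19]. The outer loop is an accelerated proximal point method [20], [21]. As in RECAPP [22], it uses a Bregman divergence between successive iterates to pay for low-accuracy inner solves. The final stage follows the idea of proxBoost [23].

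The new ingredient is a system of random weights that vanish while a user recharges. The update in a single slot is conditionally biased. However, the mean update over an epoch is exactly an average of true gradients (Lemma 2). This property replaces the unbiased proximal estimates of [22].

## II. System Model

### A. Training Setup

User $i\in[N]$ holds a share $p_i>0$ of the data, with $\sum_ip_i=1$, and has local loss $F_i:\mathbb R^d\to\mathbb R$. The server seeks the minimizer $w^*$ of

$$F(w)=\sum_{i=1}^Nf_i(w),\qquad f_i\triangleq p_iF_i .$$

Training starts from $w_0$, and we write $F^*=F(w^*)$ and $\Delta=F(w_0)-F^*$. In each slot, a participating user receives one point $u$ and returns one stochastic gradient $g_i(u,\xi)$. The sample $\xi$ is fresh and independent of all other randomness.

### B. Energy Harvesting Profile of the Users

As in [1], participation costs one unit of energy and a battery holds one unit. Batteries start empty. We set $E_i^t=1$ if a unit reaches user $i$ in slot $t$, and $E_i^t=0$ otherwise. A unit can be spent in the slot in which it arrives.

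*1) Deterministic energy arrivals.* We require only that any $\tau_i$ consecutive slots contain an arrival for user $i$. The integer $\tau_i$ corresponds to $T_{i,\max}$ in [1]. The arrival times need not be known, and they may coincide across users.

*2) Stochastic energy arrivals.* For *binary arrivals*, the variables $E_i^t\sim\mathrm{Bern}(\beta_i)$ are independent across users and slots, and we set $\tau_i=1/\beta_i$. For *uniform arrivals*, one unit arrives at a uniformly random position in each successive block of $T_i$ slots, and we set $\tau_i=2T_i-1$.

**Main Problem.** *What is the smallest number of slots in which the users can reach expected error $\epsilon$, and would larger batteries reduce it?*

## III. Energy Harvesting Accelerated SGD

### A. Training with Deterministic Energy Arrivals

Training proceeds in epochs. An epoch takes a center $y$, gradient estimates $h=(h_1,\dots,h_N)$, a parameter $\lambda>0$, and a length $n$. It approximates the proximal point

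$$x=\arg\min_w\Big\{F(w)+\frac\lambda2\|w-y\|^2\Big\}.\tag{4}$$

It consists of $\lceil\tau\rceil$ idle slots followed by $n$ active slots, numbered $t=1,\dots,n$. Put

$$A=\frac{n(n+1)}2,\qquad\gamma=\frac1{96},\qquad\Gamma_t=\lambda\Big(\gamma A+\frac{t(t+1)}2\Big),\qquad z_0=y .$$

*1) User scheduling.* User $i$ is *ready* in slot $t$ if it has not participated in the preceding $\tau_i-1$ slots. Let $r_i^t$ be the indicator of readiness. A ready user participates with probability $q_i=1/(4\tau_i)$, by an independent coin toss. Let $\alpha_i^t$ be the indicator of participation. The schedule is feasible, since the idle slots fill every battery and participations are at least $\tau_i$ slots apart.

Define

$$\nu_i^t=\sum_{s\le t}r_i^s,\qquad b_i^t=\frac{t\,r_i^t\nu_i^t}{\mathbb E[r_i^t\nu_i^t]},\qquad B_i^t=\sum_{s\le t}b_i^s.\tag{5}$$

The expectation depends only on $t$ and $\tau_i$, so it can be tabulated in advance.

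*2) Local gradient computation.* A participating user evaluates its stochastic gradient at

$$u_i^t=\frac1{B_i^t}\Big(\sum_{s<t}b_i^sz_s+b_i^tz_{t-1}\Big).\tag{6}$$

*3) Server-side model update.* The server computes

$$m_i^t=\frac{\alpha_i^tb_i^t}{q_i}\big(p_ig_i(u_i^t,\xi_i^t)-h_i\big),\qquad G_t=\sum_i(t\,h_i+m_i^t),\qquad z_t=y-\frac1{\Gamma_t}\sum_{s\le t}G_s.\tag{7}$$

With $\bar G=A^{-1}\sum_{t=1}^nG_t$, the output of $\mathrm{Epoch}(y,h,\lambda,n)$ is

$$w^+=y-\frac{\bar G}\lambda,\qquad h_i^+=h_i+\frac{\mathbf 1\{B_i^n\ge A/4\}}{B_i^n}\sum_{t=1}^nm_i^t.\tag{8}$$

The server can do all the bookkeeping, storing $O(1)$ vectors per user. Algorithm 1 combines the epochs for a horizon of $T$ slots.

**Algorithm 1.** Set $\ell=p_{\max}L$ and

$$\lambda_0=\mu+256\ell,\quad\theta=\tfrac12\sqrt{\mu/\lambda_0},\quad n_0=\big\lceil2^{17}\tau+56\sqrt{L/\lambda_0}\,\big\rceil,\quad K=\Big\lfloor\frac T{16n_0}\Big\rfloor,\quad R=\lceil\log_2\kappa\rceil .$$

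1. If $K\le R$, return $w_0$.
2. *Initialization.* During the first $\lfloor T/4\rfloor$ slots, user $i$ evaluates a stochastic gradient at $w_0$ in slots $\tau_i,2\tau_i,\dots$. Let $h_i^0$ be $p_i$ times their average, and let $v_0=w_0$.
3. *Acceleration.* For $k=1,\dots,K$, let $\theta_k=\theta$, $\lambda_k=\lambda_0$, and $n_k=n_0+\lfloor\frac{\theta T}{32}(1-\frac\theta2)^{K-k}\rfloor$. Compute
$$y_k=\frac{w_{k-1}+\theta v_{k-1}}{1+\theta},\qquad(w_k,h^k)=\mathrm{Epoch}(y_k,h^{k-1},\lambda_k,n_k),$$
$$v_k=(1-\theta)v_{k-1}+\theta y_k-(y_k-w_k)/\theta .$$
4. *Refinement.* For $k=K+j$ with $j=1,\dots,R$, let $\theta_k=0$, $\lambda_k=2^j\lambda_0$, and $n_k=n_0+\lfloor2^{-j/2}T/40\rfloor$. Set $y_k=w_{k-1}$, $v_k=v_{k-1}$, and $(w_k,h^k)=\mathrm{Epoch}(y_k,h^{k-1},\lambda_k,n_k)$.
5. Return $\hat w=w_{K+R}$.

In each of steps 3 and 4, the lengths $n_k$ sum to at most $T/16+T/16$. Epoch $k$ occupies at most $2n_k$ slots, so the algorithm ends within $T$ slots.

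### B. Training with Stochastic Energy Arrivals

Uniform arrivals need no change, because any $2T_i-1$ consecutive slots contain a whole block.

For binary arrivals, users participate upon arrival. Within an epoch we take $\alpha_i^t=E_i^t$, $q_i=\beta_i$, and $b_i^t=t$. During initialization, each user evaluates a gradient at each of its arrivals. If some user has no arrival during initialization, the algorithm returns $w_0$.

## IV. Convergence Analysis

We use two assumptions, both implied by those of [1].

**Assumption 1** (Bounded variance). For all $i$ and $u$, $\mathbb E\,g_i(u,\xi)=\nabla F_i(u)$ and $\mathbb E\|g_i(u,\xi)-\nabla F_i(u)\|^2\le\sigma_i^2$.

**Assumption 2** (Smoothness and convexity). Each $F_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex.

Each $f_i$ is then convex and $\ell$-smooth, so by [24, Thm. 2.1.5],

$$D_i(w,u)\triangleq f_i(w)-f_i(u)-\langle\nabla f_i(u),w-u\rangle\ge\frac1{2\ell}\|\nabla f_i(w)-\nabla f_i(u)\|^2.\tag{9}$$

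The next three lemmas concern one epoch with fixed inputs. The weights $b_i^t$ are independent across users. Both $b_i^t$ and $u_i^t$ are determined before slot $t$. Whenever $b_i^t>0$, user $i$ participates with conditional probability $q_i$.

**Lemma 1** (Weights). *For all $i$ and $t$,*

$$\mathbb E\,b_i^t=t,\qquad0\le b_i^t\le2t,\qquad(b_i^t)^2\le8B_i^t,\qquad P[B_i^n<A/4]\le4\tau/n .$$

*Proof.* The first claim follows from (5). A union bound gives $P[r_i^t=0]\le(\tau_i-1)q_i\le1/4$. Hence

$$\mathbb E[r_i^t\nu_i^t]=\sum_{s\le t}P[r_i^s=r_i^t=1]\in[t/2,t],$$

so $r_i^t\nu_i^t\le b_i^t\le2r_i^t\nu_i^t$. Summing the lower bound gives $B_i^t\ge\nu_i^t(\nu_i^t+1)/2\ge1$. The second and third claims follow.

If $B_i^n<A/4$, then $\nu_i^n<n/2$, so the user participated more than $n/(2\tau_i)=2nq_i$ times. The number of participations is dominated by a $\mathrm{Binomial}(n,q_i)$ variable. Chebyshev's inequality bounds the probability by $1/(nq_i)\le4\tau/n$. ∎

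For $w\in\mathbb R^d$, define

$$\bar D(w)=\frac1A\,\mathbb E\sum_{i,t}b_i^tD_i(w,u_i^t)\ge0,\qquad\bar g=\mathbb E\,\bar G .$$

**Lemma 2** (Unbiasedness over an epoch). *For $x$ in (4) and every fixed $w$,*

$$F(w)=F(x)+\langle\bar g,w-x\rangle+\bar D(w)-\bar D(x),\tag{10}$$

$$\sum_i\|\nabla f_i(w)-\nabla f_i(x)\|^2\le4\ell\big(\bar D(w)+\bar D(x)\big).\tag{11}$$

*Proof.* Given the past, $m_i^t$ has mean $b_i^t(\nabla f_i(u_i^t)-h_i)$. Since $\mathbb E\,b_i^t=t$, the terms in $h_i$ cancel in expectation, and

$$\bar g=\frac1A\,\mathbb E\sum_{i,t}b_i^t\nabla f_i(u_i^t).$$

By (9), for every $u$,

$$D_i(w,u)-D_i(x,u)=f_i(w)-f_i(x)-\langle\nabla f_i(u),w-x\rangle,$$

$$\|\nabla f_i(w)-\nabla f_i(x)\|^2\le4\ell\big(D_i(w,u)+D_i(x,u)\big).$$

In both relations, set $u=u_i^t$, multiply by $b_i^t/A$, sum over $i$ and $t$, and take expectations using $\mathbb E\,B_i^n=A$. ∎

Lemma 2 takes the place of [1, Lemma 1], which uses the unconditional probability of participation. Given the past, that probability is zero for a user who has just spent its energy, and the current model depends on this past.

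**Lemma 3** (Accuracy of an epoch). *Let $n\ge56\sqrt{L/\lambda}$. Write $g=\nabla F(x)=\lambda(y-x)$, $e=w^+-x$, $\bar D=\bar D(x)$, and*

$$H=\sum_i\|h_i-\nabla f_i(x)\|^2,\qquad H^+=\sum_i\|h_i^+-\nabla f_i(x)\|^2,\qquad Z=\frac{16}n\big(4\tau\ell\bar D+2\tau H+V\big).$$

*Then*

$$\lambda^2\,\mathbb E\|e\|^2+4\lambda\bar D\le\tfrac1{24}\|g\|^2+2H+384Z,\tag{12}$$

$$\mathbb E\,H^+\le\tfrac{4\tau}nH+16\ell\bar D+32Z.\tag{13}$$

*Proof.* Let $d_i=\nabla f_i(x)$, $\delta_i^t=\nabla f_i(u_i^t)-d_i$, and $\zeta_i^t=m_i^t-b_i^t(\nabla f_i(u_i^t)-h_i)$. From (7),

$$G_t=tg+\sum_ib_i^t\delta_i^t+\psi_t+\zeta_t,\qquad\psi_t\triangleq\sum_i(t-b_i^t)(h_i-d_i),\qquad\zeta_t\triangleq\sum_i\zeta_i^t.\tag{14}$$

*Step 1: The two error terms.* The coefficients $t-b_i^t$ are independent across users, centered, and at most $t$ in absolute value. The vectors $h_i-d_i$ are fixed. Thus

$$\mathbb E\|\psi_t\|^2\le t^2H.\tag{15}$$

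Given the past, the vectors $\zeta_i^t$ are centered and independent across users. Hence $\mathbb E\langle\zeta_i^t,\zeta_j^s\rangle=0$ whenever $(i,t)\ne(j,s)$. The conditional second moment of $\zeta_i^t$ is at most that of $m_i^t$, which is at most

$$\frac{(b_i^t)^2}{q_i}\big(\|\nabla f_i(u_i^t)-h_i\|^2+p_i^2\sigma_i^2\big)\le8n\tau_ib_i^t\big(4\ell D_i(x,u_i^t)+2\|h_i-d_i\|^2+p_i^2\sigma_i^2\big).$$

Here we used $b_i^t\le2n$, $1/q_i\le4\tau_i$, and (9). Summing and using $n/A\le2/n$ gives

$$\sum_{i,t}\mathbb E\|\zeta_i^t\|^2\le A^2Z.\tag{16}$$

*Step 2: The users.* Fix $i$ and drop it from the notation. Let $\varphi=D_i(\cdot,x)\ge0$ and $\bar z^t=\sum_{s\le t}b^sz_s/B^t$, with $B^0=0$ and $\bar z^0=y$. The tangent of $\varphi$ at $u^t$ is

$$\Lambda(w)=\varphi(u^t)+\langle\delta^t,w-u^t\rangle=\langle\delta^t,w-x\rangle-D_i(x,u^t).$$

By (6), $\bar z^t-u^t=(b^t/B^t)(z_t-z_{t-1})$. Since $\varphi$ is $p_iL$-smooth, $(b^t)^2\le8B^t$, and $\Lambda$ is affine with $\Lambda\le\varphi$,

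$$\begin{aligned}B^t\varphi(\bar z^t)&\le B^t\Lambda(\bar z^t)+4p_iL\|z_t-z_{t-1}\|^2\\&\le B^{t-1}\varphi(\bar z^{t-1})+b^t\Lambda(z_t)+4p_iL\|z_t-z_{t-1}\|^2 .\end{aligned}$$

Summing over $t$ and $i$ and using $\varphi\ge0$,

$$A\bar D\le\sum_t\mathbb E\Big[\Big\langle\sum_ib_i^t\delta_i^t,\,z_t-x\Big\rangle+4L\|z_t-z_{t-1}\|^2\Big].\tag{17}$$

*Step 3: The server.* Since $\Gamma_t=\Gamma_{t-1}+t\lambda$, (7) gives $G_t=-\Gamma_{t-1}(z_t-z_{t-1})-t\lambda(z_t-y)$. Combining this with (14),

$$\sum_ib_i^t\delta_i^t=-\Gamma_{t-1}(z_t-z_{t-1})-t\lambda(z_t-x)-\psi_t-\zeta_t .$$

Take the inner product with $z_t-x$. We have $\mathbb E\langle\zeta_t,z_{t-1}-x\rangle=0$, and

$$\begin{aligned}-2\langle z_t-z_{t-1},z_t-x\rangle&=\|z_{t-1}-x\|^2-\|z_t-x\|^2-\|z_t-z_{t-1}\|^2,\\-\langle\psi_t,z_t-x\rangle&\le\tfrac{t\lambda}2\|z_t-x\|^2+\tfrac1{2t\lambda}\|\psi_t\|^2,\\-\langle\zeta_t,z_t-z_{t-1}\rangle&\le\tfrac{\Gamma_{t-1}}4\|z_t-z_{t-1}\|^2+\tfrac1{\Gamma_0}\|\zeta_t\|^2 .\end{aligned}$$

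These hold pathwise, so the dependence between $\psi_t$ and $z_t$ does no harm. Also $\Gamma_{t-1}\ge\Gamma_0\ge\lambda n^2/192\ge16L$. By (15), the $t$-th term of (17) is therefore at most

$$\mathbb E\Big[\frac{\Gamma_{t-1}}2\|z_{t-1}-x\|^2-\frac{\Gamma_t}2\|z_t-x\|^2+\frac{\|\zeta_t\|^2}{\Gamma_0}\Big]+\frac{tH}{2\lambda}.$$

Sum over $t$, apply (16), and multiply by $2\lambda/A$:

$$2\lambda\bar D+(1+\gamma)\lambda^2\,\mathbb E\|z_n-x\|^2\le\gamma\|g\|^2+H+2Z/\gamma.\tag{18}$$

By (7) and (8), $e=(1+\gamma)(z_n-x)-\gamma(y-x)$. Cauchy–Schwarz and $1+2\gamma\le2$ give

$$\lambda^2\|e\|^2\le2\big[(1+\gamma)\lambda^2\|z_n-x\|^2+\gamma\|g\|^2\big].$$

Together with (18) and $\gamma=1/96$, this proves (12).

*Step 4: The gradient estimates.* If $B_i^n\ge A/4$, then $h_i^+-d_i=(\sum_tb_i^t\delta_i^t+\sum_t\zeta_i^t)/B_i^n$. Jensen's inequality and (9) then give

$$\|h_i^+-d_i\|^2\le\frac{16\ell}A\sum_tb_i^tD_i(x,u_i^t)+\frac{32}{A^2}\Big\|\sum_t\zeta_i^t\Big\|^2 .$$

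Otherwise $h_i^+=h_i$, and this case has probability at most $4\tau/n$. Summing over $i$ and applying (16) proves (13). ∎

These lemmas lead to the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Under Assumptions 1 and 2, with deterministic energy arrivals and unit batteries, Algorithm 1 returns within $T$ slots a model $\hat w$ satisfying*

$$\mathbb E[F(\hat w)]-F^*\le4\kappa\Delta\exp\Big(-\frac{cT}{\sqrt\kappa+\tau\sqrt{1+p_{\max}\kappa}}\Big)+\frac C{\mu T}\sum_{i=1}^Np_i^2\sigma_i^2\tau_i.\tag{19}$$

**Remark 1.** The bound (19) implies (3). It does not depend on how much the local datasets differ. The algorithm does not use $\sigma_i$, $\Delta$, or the arrival times. The constants are large and have not been optimized, so the improvement concerns the order of the training time.

*Proof.* First, $n_0\le n_0/\theta\le C_1\mathcal T$ for an absolute constant $C_1$. If $K\le R$, then $T<16C_1\mathcal T(2+\log_2\kappa)$. For small enough $c$, the first term of (19) is then at least $\Delta$, and the claim holds. Assume from now on that $K>R$.

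Let $x_k$ be the proximal point (4) of epoch $k$, and let $x_0=w_0$. Define $e_k=w_k-x_k$, $H_k=\sum_i\|h_i^k-\nabla f_i(x_k)\|^2$, and

$$\Psi_k=F(x_k)-F^*+\frac\mu8\|v_k-w^*\|^2,\qquad\mathcal L_k=\Psi_k+5\lambda_k\|e_k\|^2+\frac{52}{\lambda_k}H_k .$$

Let $\mathbb E_k$ denote expectation given everything before epoch $k$, which determines $x_k$. We will show that

$$\mathbb E_k\mathcal L_k\le(1-\theta_k)\mathcal L_{k-1}+\frac{2^{16}V}{\lambda_kn_k}.\tag{20}$$

We use the notation of Lemmas 2 and 3 for epoch $k$, with $\lambda=\lambda_k$, $\vartheta=\theta_k\le1/2$, and $\bar D'=\bar D(x_{k-1})$.

*Step 1: Progress of the proximal points.* Taking $w=x_{k-1}$ in (10) gives

$$F(x_k)=F(x_{k-1})+\langle\bar g,x_k-x_{k-1}\rangle+\bar D-\bar D'.\tag{21}$$

Next take $w=(x_k+w^*)/2$. Strong convexity gives $F(w)\le\frac12F(x_k)+\frac12F^*-\frac\mu8\|x_k-w^*\|^2$, and $\bar D(w)\ge0$. Hence

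$$F(x_k)\le F^*+\langle\bar g,x_k-w^*\rangle-\frac\mu4\|x_k-w^*\|^2+2\bar D.\tag{22}$$

Let $a=(1-\vartheta)v_{k-1}+\vartheta y_k-w^*$. Since $w_{k-1}=(1+\vartheta)y_k-\vartheta v_{k-1}$ and $x_k=y_k-g/\lambda$,

$$x_k-(1-\vartheta)x_{k-1}-\vartheta w^*=\vartheta a-g/\lambda+(1-\vartheta)e_{k-1}.$$

Combining (21) and (22) with weights $1-\vartheta$ and $\vartheta$,

$$\begin{aligned}F(x_k)-F^*\le{}&(1-\vartheta)\big(F(x_{k-1})-F^*\big)+\big\langle\bar g,\ \vartheta a-g/\lambda+(1-\vartheta)e_{k-1}\big\rangle\\&-\tfrac{\vartheta\mu}4\|x_k-w^*\|^2+\tfrac32\bar D-\tfrac12\bar D'.\end{aligned}\tag{23}$$

We also have

$$\frac\mu8\,\mathbb E_k\|v_k-w^*\|^2\le\frac\mu8\|a\|^2-\vartheta\langle\bar g,a\rangle+\frac1{2\lambda}\mathbb E_k\|\bar G\|^2.\tag{24}$$

For $k\le K$ this is an equality, because $v_k-w^*=a-\bar G/(\theta\lambda)$ and $\theta^2\lambda=\mu/4$. For $k>K$ it holds because $\vartheta=0$ and $v_k-w^*=a$.

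Convexity, $\vartheta\mu\le\lambda/2$, the identity $\bar G=g-\lambda e_k$, and Young's inequality give

$$\begin{aligned}\tfrac\mu8\|a\|^2&\le(1-\vartheta)\tfrac\mu8\|v_{k-1}-w^*\|^2+\tfrac{\vartheta\mu}4\|x_k-w^*\|^2+\tfrac1{8\lambda}\|g\|^2,\\\tfrac1{2\lambda}\mathbb E_k\|\bar G\|^2-\tfrac1\lambda\langle\bar g,g\rangle&=\tfrac\lambda2\mathbb E_k\|e_k\|^2-\tfrac1{2\lambda}\|g\|^2,\\|\langle\bar g,e_{k-1}\rangle|&\le\tfrac1{8\lambda}\|g\|^2+\tfrac\lambda2\mathbb E_k\|e_k\|^2+\tfrac{5\lambda}2\|e_{k-1}\|^2 .\end{aligned}$$

Adding (23) and (24) and inserting these three relations,

$$\mathbb E_k\Psi_k\le(1-\vartheta)\Psi_{k-1}-\frac{\|g\|^2}{4\lambda}+\lambda\,\mathbb E_k\|e_k\|^2+\frac{5\lambda}2\|e_{k-1}\|^2+\frac32\bar D-\frac12\bar D'.\tag{25}$$

*Step 2: Absorbing the errors.* Add $6$ times (12) to $52$ times (13). The coefficient of $Z$ is $3968$. Since $n_k\ge2^{17}\tau$,

$$3968Z+\frac{208\tau}{n_k}H\le2\ell\bar D+H+\frac{2^{16}V}{n_k}.$$

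By (11), $H\le2H_{k-1}+8\ell(\bar D+\bar D')$. Using $\lambda\ge256\ell$, we obtain

$$\begin{aligned}6\lambda^2\mathbb E_k\|e_k\|^2+52\,\mathbb E_kH_k&\le\tfrac14\|g\|^2+13H+(834\ell-24\lambda)\bar D+2^{16}V/n_k\\&\le\tfrac14\|g\|^2+26H_{k-1}-20\lambda\bar D+\tfrac\lambda2\bar D'+2^{16}V/n_k .\end{aligned}$$

Dividing by $\lambda$ and adding (25),

$$\mathbb E_k\mathcal L_k\le(1-\vartheta)\Psi_{k-1}+\frac{5\lambda}2\|e_{k-1}\|^2+\frac{26}\lambda H_{k-1}+\frac{2^{16}V}{\lambda n_k}.$$

Both the acceleration and refinement stages satisfy $\lambda_{k-1}\le\lambda_k\le2(1-\theta_k)\lambda_{k-1}$. Together with $\theta_k\le1/2$, this proves (20).

*Step 3: Summation.* During initialization, user $i$ averages at least $T/(8\tau_i)$ gradients, so $\mathbb EH_0\le8V/T$. With $\|w_0-w^*\|^2\le2\Delta/\mu$, this gives $\mathbb E\mathcal L_0\le\frac54\Delta+416V/(\mu T)$. Since $1-\theta\le(1-\theta/2)^2$,

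$$\sum_{k=1}^K\frac{(1-\theta)^{K-k}}{\lambda_kn_k}\le\frac{64}{\lambda_0\theta^2T}=\frac{256}{\mu T},\qquad\sum_{k=K+1}^{K+R}\frac1{\lambda_kn_k}\le\frac{40}{\lambda_0T}\sum_{j\ge1}2^{-j/2}\le\frac{100}{\mu T}.$$

Iterating (20) yields $\mathbb E\mathcal L_{K+R}\le\frac54\Delta e^{-\theta K}+2^{25}V/(\mu T)$.

Finally, $F$ is $L$-smooth, $\|\nabla F\|^2\le2L(F-F^*)$, and $\lambda_{K+R}\ge L$. Therefore

$$F(\hat w)-F^*\le2\big(F(x_{K+R})-F^*\big)+L\|e_{K+R}\|^2\le2\mathcal L_{K+R}.$$

Since $\theta K\ge\theta T/(32n_0)\ge T/(32C_1\mathcal T)$, (19) follows. ∎

**Corollary 1.** *Theorem 1 holds for uniform arrivals with $\tau_i=2T_i-1$. It holds for binary arrivals with $\tau_i=1/\beta_i$ and with the factor $4\kappa$ replaced by $4\kappa+N$.*

*Proof.* Uniform arrivals satisfy the gap condition of Theorem 1. For binary arrivals, the weights $b_i^t=t$ satisfy Lemma 1 and $1/q_i\le4\tau_i$, so only the initialization changes. User $i$ collects $X_i\sim\mathrm{Binomial}(\lfloor T/4\rfloor,\beta_i)$ gradients, and

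$$\mathbb E\big[\mathbf 1\{X_i\ge1\}/X_i\big]\le2\,\mathbb E\big[1/(X_i+1)\big]\le8\tau_i/T .$$

Hence $\mathbb E[H_0\mathbf 1\{\min_iX_i\ge1\}]\le8V/T$. The event $\min_iX_i=0$ has probability at most $Ne^{-T/(8\tau)}$, and the error on it is $\Delta$. ∎

Binary arrivals provide independent sampling, so that case is close to the results of [11], [12]. The main contribution is for deterministic and uniform arrivals.

## V. Lower Bounds

We now compare Algorithm 1 with all randomized algorithms that access the losses through the gradient queries of Section II-A. These algorithms may have *unlimited batteries* and may know the whole arrival sequence.

Fix $\mu$, $L$, $\Delta$, $(p_i)$, $(\sigma_i)$, and an arrival process. Let $\mathcal E(T)$ be the smallest worst-case expected error achievable in $T$ slots. The worst case is over all dimensions, and all losses and oracles that satisfy Assumptions 1 and 2 with $w_0=0$ and $F(0)-F^*\le\Delta$. In the instances below, every $F_i$ is $\mu$-strongly convex, as in [1]. Write $\rho(s)=(\sqrt s-1)/(\sqrt s+1)$.

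The next lemma adapts known tools: Nesterov's quadratic [24], in the finite form of [19], and the reduction to Krylov subspaces of [25].

**Lemma 4.** *Let $\kappa'>1$ and let $T,Q\ge1$ be integers. There is a random pair $(\mathbf A,\mathbf b)$ with $0\preceq\mathbf A\preceq4I$ such that*

$$\Phi(w)=\frac\mu2\|w\|^2+\frac{\mu(\kappa'-1)}8\langle w,\mathbf Aw\rangle-\langle\mathbf b,w\rangle$$

*satisfies $\Phi(0)-\min\Phi=\Delta$ and has the following property. Any algorithm that knows $\mathbf b$ and obtains at most $Q$ products $\mathbf Aw$, in at most $M\le T$ adaptive rounds, has expected error at least $\frac\Delta{4\kappa'}\rho(\kappa')^{2M+2}$.*

*Proof.* Let $\rho=\rho(\kappa')$, $s=2T+2$, and $m=2sQ$. Identify $\mathbb R^d$ with the $s\times m$ matrices. Let $J$ be the $s\times s$ tridiagonal matrix with diagonal $(2,\dots,2,2-\rho)$ and off-diagonal entries $-1$, acting by left multiplication. Then $0\preceq J\preceq4I$. Since $\rho+1/\rho=2+4/(\kappa'-1)$, the vector $\chi=(\rho,\dots,\rho^s)^\top$ solves $(\frac4{\kappa'-1}I+J)\chi=\mathbf e_1$.

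Let $U$ be a uniformly random orthogonal map of $\mathbb R^d$, and let $X_0=\mathbf e_1\mathbf e_1^\top$. Take $\mathbf A=UJU^\top$, and take $\mathbf b$ to be the positive multiple of $UX_0$ for which the initial error is $\Delta$. The minimizer is $UX^*$, where $X^*$ is a multiple of $\chi\mathbf e_1^\top$. Smoothness gives $\|X^*\|^2\ge2\Delta/(\mu\kappa')$.

Fix the algorithm's random seed. We maintain a subspace $W$, initially $\mathrm{span}(X_0)$, and reveal the restriction of $U$ to $W$. Given all revealed information, $U$ maps $W^\perp$ onto $(UW)^\perp$ by a uniformly random isometry. Each round consists of two steps, both of which preserve this property.

- Process the queries in turn. If a query $w$ has a nonzero component $w_\perp$ orthogonal to $UW$, reveal $\omega=U^\top w_\perp/\|w_\perp\|$ and add it to $W$.
- Replace $W$ by $W+JW$ and reveal $U$ on it. This determines all answers $UJU^\top w$ of the round.

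Each $\omega$ is uniform on the unit sphere of the current $W^\perp$. Multiply it by an independent chi variable with $\dim W^\perp$ degrees of freedom, and add an independent standard Gaussian element of $W$. The result is a standard Gaussian matrix, independent of the past, which enlarges $W$ exactly as $\omega$ does.

Pad these matrices to a list of $Q$ independent Gaussian matrices, and let $Y\subseteq\mathbb R^m$ be the span of their rows. The final $W$ lies in the span of $X_0,JX_0,\dots,J^MX_0$ and the matrices whose rows are in $Y$.

Let $\eta$ be the projection of $\mathbf e_1$ onto $Y^\perp$. The law of $Y$ is rotation invariant and $\dim Y\le m/2$, so $\mathbb E\|\eta\|^2\ge1/2$. Let $\chi'$ be $\chi$ with its first $M+1$ entries set to zero. Then $\chi'\eta^\top$ is orthogonal to $W$. With $r=\rho^{2M+2}$, and since $\rho^{2s}\le r^2$,

$$\frac{\mathrm{dist}(X^*,W)^2}{\|X^*\|^2}\ge\frac{\|\chi'\|^2}{\|\chi\|^2}\|\eta\|^2=\frac{r-\rho^{2s}}{1-\rho^{2s}}\|\eta\|^2\ge\frac r2\|\eta\|^2 .$$

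Given the revealed information, the output $\hat w$ is fixed. The component of $UX^*$ in $(UW)^\perp$ has conditional mean zero and norm $\mathrm{dist}(X^*,W)$. Thus $\mathbb E\|\hat w-UX^*\|^2\ge r\|X^*\|^2/4$, and $\mu$-strong convexity completes the proof. ∎

**Theorem 2.** *Let $\kappa>1$ and $\kappa_i=1+p_i(\kappa-1)$. Let $M_i>0$ bound the expected number of arrivals at user $i$ in $T$ slots. Then*

$$\mathcal E(T)\ge\max\Big\{\frac\Delta{4\kappa}\rho(\kappa)^{2T+2},\ \ \max_i\frac\Delta{4\kappa}\rho(\kappa_i)^{2M_i+2},\ \ \frac1{16}\min\Big(\Delta,\ \frac1\mu\sum_i\frac{p_i^2\sigma_i^2}{M_i}\Big)\Big\}.$$

*Proof.* For the first term, give every user the loss $\Phi$ of Lemma 4, with exact gradients, $\kappa'=\kappa$, $Q=NT$, and $M=T$.

For the second term, take $\kappa'=\kappa_i$ and

$$F_i=\frac\mu2\|w\|^2+\frac1{p_i}\Big(\Phi-\frac\mu2\|w\|^2\Big),\qquad F_j=\frac\mu2\|w\|^2\quad(j\ne i).$$

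Then $F=\Phi$, the loss $F_i$ is $L$-smooth, and only user $i$ provides information. Condition on the arrivals, apply Lemma 4 with $M$ equal to the number of arrivals at user $i$, and use Jensen's inequality.

The third term follows from Le Cam's two-point method. A bound of this type for equal weights appears in [9, Thm. 2.3]. Let $\Sigma=\sum_ip_i^2\sigma_i^2/M_i$, which we may assume is positive, and set

$$r^2=\min\Big\{\frac{2\Delta}\mu,\frac\Sigma{4\mu^2}\Big\},\qquad a_i=\frac{\mu r\,p_i\sigma_i^2}{M_i\Sigma}.$$

In dimension one, let $F_i^\pm(w)=\frac\mu2w^2\mp a_iw$, with Gaussian gradient noise of variance $\sigma_i^2$. The two global minimizers are $\pm r$, and the initial error is at most $\Delta$.

By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most

$$\sum_{i:\sigma_i>0}\frac{2M_ia_i^2}{\sigma_i^2}=\frac{2\mu^2r^2}\Sigma\le\frac12 .$$

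By Pinsker's inequality, their total variation distance is at most $1/2$. Since $(\hat w-r)^2+(\hat w+r)^2\ge2r^2$, the average of the two expected errors is at least $\mu r^2/4\ge\frac1{16}\min(\Delta,\Sigma/\mu)$. ∎

**Corollary 2** (Optimal training time). *Consider periodic arrivals in slots $\tau_i,2\tau_i,\dots$, uniform arrivals, or binary arrivals. Suppose that some user $j$ with $\tau_j=\tau$ has $p_j\ge p_{\max}/2$ and $p_j(\kappa-1)\ge1$. For $\epsilon\le c_0\Delta/(\kappa+N)^2$, with $c_0$ a small absolute constant, the least $T$ with $\mathcal E(T)\le\epsilon$ is*

$$\Theta\Big(\big(\sqrt\kappa+\tau\sqrt{1+p_{\max}\kappa}\big)\log\frac\Delta\epsilon+\frac1{\mu\epsilon}\sum_ip_i^2\sigma_i^2\tau_i\Big).$$

*Algorithm 1 attains this time with unit batteries.*

*Proof.* The upper bound follows from Theorem 1 and Corollary 1.

For the lower bound, $M_i=2T/\tau_i$ is valid in all three models. We have $\log(1/\rho(s))\le4/\sqrt s$ for $s\ge2$, and $\log\frac\Delta{4\kappa\epsilon}\ge\frac12\log\frac\Delta\epsilon$. Since $\kappa\ge\kappa_j\ge2$, Theorem 2 shows that $\mathcal E(T)\le\epsilon$ requires

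$$T+1\ge\frac{\sqrt\kappa}{16}\log\frac\Delta\epsilon,\qquad\frac{2T}\tau+1\ge\frac{\sqrt{\kappa_j}}{16}\log\frac\Delta\epsilon,\qquad T\ge\frac V{32\mu\epsilon}.$$

A small $c_0$ absorbs the additive ones, and $\kappa_j\ge(1+p_{\max}\kappa)/4$. ∎

**Remark 2.** For equal dataset sizes, the condition on user $j$ reduces to $\kappa\ge N+1$, whatever the gaps $\tau_i$ are. Storage beyond one unit then improves the training time by at most a constant factor. In this regime, that settles the worst-case value of energy accumulation, a direction proposed in [1].

The first unit of storage does matter. Suppose that energy cannot be stored and all arrivals fall in slots $\tau,2\tau,\dots$. Then Lemma 4, with $\kappa'=\kappa$ and $M\le T/\tau$, forces $T=\Omega(\tau\sqrt\kappa\log(\Delta/\epsilon))$.

## VI. Conclusion

We have shown that devices with unit batteries can train at the accelerated rate of independent sampling, with an optimal noise term and no bound on the gradients. Under the conditions of Corollary 2, no algorithm is faster by more than a constant factor.

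Theorem 1 also holds outside those conditions, but two gaps to the lower bound remain there. When all of the slowest users have small weights, the upper bound contains $\tau\sqrt{p_{\max}\kappa}$, whereas the lower bound contains $\max_i\tau_i\sqrt{p_i\kappa}$. When $p_j(\kappa-1)$ is much smaller than one, the terms proportional to $\tau$ differ by a logarithmic factor in that quantity. Closing these gaps, reducing the constants, and evaluating the method experimentally are left for future work.
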